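\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Neural QR and singular value decompositions]{QR decomposition and singular value decomposition\\ of a neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The QR and singular value decompositions of a matrix gather all its stretching into one factor and leave the other factors orthogonal. We prove that a neural network of fixed width can do the same for a nonlinear function. Every $f : \R^n \to \R^m$ that is $1$-Lipschitz in the Euclidean norm is a limit, uniformly on compact sets, of networks $Q_k \sigma_{k-1} Q_{k-1} \cdots \sigma_1 Q_1$ of width $m+n+1$ whose weight matrices are all orthogonal. The activation may be ReLU, leaky ReLU, ELU, or the absolute value, and the orthogonal matrices may in addition be Toeplitz or Hankel. It follows that every continuous function has, to arbitrary accuracy, a QR decomposition with a single triangular factor and a singular value decomposition with a single diagonal factor. This answers a question of Liu, Jiao, and Lim. The width is optimal when $m = n \ge 2$: width $2n$ fails at every depth, even with arbitrary weight matrices of spectral norm at most one and arbitrary $1$-Lipschitz activations. Our construction involves no training. For ReLU it gives the layers by explicit formulas in the values of $f$, and reaches accuracy $\varepsilon$ at depth $O(\varepsilon^{-n-15})$.
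\end{abstract}
\maketitle

\section{Introduction}

The weight matrices of a neural network are often required to have some structure. The usual requirements are of two kinds:
\begin{enumerate}[\upshape (i)]
\item \emph{patterns}, such as being triangular or Toeplitz, which save parameters;
\item \emph{norm constraints}, such as being orthogonal, which limit the sensitivity of the network to its input.
\end{enumerate}
For the first kind there is a universal approximation theorem at fixed width, which its authors interpret as an LU or Toeplitz decomposition of a nonlinear function.
\begin{theorem}[\citealp{LJL}]\label{thm:ljl}
Let $\sigma$ be uniformly continuous, nonpolynomial, and continuously differentiable with nonzero derivative at some point. Let $\Omega \subseteq \R^n$ be compact. The $\sigma$-activated networks of width $m+n+1$ remain dense in $C(\Omega,\R^m)$ if their weight matrices are required to be all Toeplitz, or all Hankel, or alternately upper and lower triangular.
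\end{theorem}
The proof shrinks the input of an activation and magnifies its output, so it needs a structure that survives multiplication by scalars. Orthogonality does not. \citet{LJL} close by asking whether the QR and singular value decompositions have similar extensions, and whether such decompositions can be computed instead of fitted.

One could alternate orthogonal matrices with triangular ones and let the latter absorb the scalars, but the orthogonality would then serve no purpose. The point of $A = QR$ is that $R$ alone accounts for any stretching. We therefore look for
\begin{equation}\label{eq:qr}
f \approx Q_k \sigma_{k-1} Q_{k-1} \cdots \sigma_1 Q_1 R
\end{equation}
with a \emph{single} triangular matrix $R$ and a $1$-Lipschitz activation. For this we need to know which functions can be approximated by networks whose weight matrices are all orthogonal. Such functions must be $1$-Lipschitz, and the following result suggests that with ReLU they are far more special.
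\begin{theorem}[\citealp{ALG}]\label{thm:alg}
Let $\nu : \R^n \to \R$ be a neural network with an increasing $1$-Lipschitz pointwise activation and weight matrices of spectral norm at most one. If $\lVert \nabla \nu \rVert = 1$ almost everywhere, then $\nu$ is affine.
\end{theorem}
So no such network equals $\lvert x \rvert$. This led \citet{ALG} to replace ReLU by sorting activations, and to ask whether those give universal approximation under a spectral norm constraint.

We will show that the obstruction in Theorem~\ref{thm:alg} disappears in the limit, and that it does so at the very width of Theorem~\ref{thm:ljl}. Orthogonal ReLU networks of width $m+n+1$ approximate \emph{every} $1$-Lipschitz map from $\R^n$ to $\R^m$, even if their weight matrices must also be Toeplitz (Theorem~\ref{thm:main}). This yields \eqref{eq:qr} and a singular value decomposition. It also answers the question on sorting activations affirmatively, at fixed width and for vector-valued functions. We will then show that the width cannot be lowered by even one neuron when $m = n \ge 2$ (Theorem~\ref{thm:lower}). The minimum width for universal approximation under a spectral norm constraint is therefore exactly $2n+1$ in this case.

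The construction rests on one observation. Consider the path
\begin{equation}\label{eq:path}
x \longmapsto \Bigl(\sqrt{1-t}\, x,\; \sqrt{t}\, f(x),\; \eta\bigl(\lVert x \rVert^2 - \lVert f(x) \rVert^2\bigr)\Bigr) \in \R^{n} \times \R^m \times \R, \qquad 0 < t < 1,
\end{equation}
with $\eta > 0$ small. If $f$ is $1$-Lipschitz, then the last coordinate puts every point on the boundary of the convex hull of all the points. Moreover, up to a common translation, every point moves along an inward normal of this hull. Pushing a point inward with a hyperplane is exactly what one ReLU neuron does.

After reviewing the literature in Section~\ref{sec:prior} and fixing notations in Section~\ref{sec:notation}, we carry out this construction in Section~\ref{sec:proj}, deduce the decompositions in Section~\ref{sec:deep}, and prove the lower bound on width in Section~\ref{sec:width}. Section~\ref{sec:cost} concerns depth and computational cost.

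\subsection{Prior works}\label{sec:prior}

Four lines of work are relevant. The first two contain the closest results, and the last two contain ideas that we use.

\subsubsection*{Deep narrow networks:} Without norm constraints, width $m+n$ suffices for ReLU \citep{HS} and width $m+n+1$ for general nonpolynomial activations \citep{KL}. Sharper bounds appear in \citet{Park} and in \citet{RCG}, who also treat LU-decomposable weights. Theorem~\ref{thm:ljl} combines the theorem of \citet{KL} with the matrix decompositions of \citet{YL}. These results do not keep the norms of the weight matrices at one. Theorem~\ref{thm:lower} shows that doing so has a price, since it rules out the width $m+n$ of \citet{HS}.

\subsubsection*{Norm-constrained networks:} Orthogonal and spectrally normalized weights are standard tools for robustness and stable training \citep{Cisse,Miyato}. Limitations of norm-constrained ReLU networks were found by \citet{Huster}, \citet{ALG}, and \citet{NGBU}. On the positive side, \citet{ALG} proved that sorting networks approximate scalar $1$-Lipschitz functions when the hidden weight matrices are constrained in the $\infty$-norm. \citet{MFS} obtained scalar results, one of them at fixed width, for residual layers like those of \citet{Meunier}. Their linear layers are not required to have spectral norm at most one. We know of no earlier fixed-width universal approximation theorem under a spectral norm constraint on every layer.

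\subsubsection*{Motions of point configurations:} The first two blocks of \eqref{eq:path} form the classical path that turns a contraction into a continuous motion in a larger space; see \citet{Alexander} and \citet{BC}. That twice the dimension can be necessary is shown by the `simplex with flaps' of \citet{Belk} and \citet{CTZ}. Our lower bound enlarges their example to force one further dimension. \citet{Brehm} proved that a contraction between finite subsets of $\R^n$ extends to a piecewise isometry, but did not factor it into layers.

\subsubsection*{Convexity and projections:} The convexity behind the last block of \eqref{eq:path} is that of the function of \citet{Fitz}, which \citet{RS} used to extend Lipschitz maps. Moving points by projecting them onto a moving convex set is the sweeping process of \citet{Moreau}. Rotating a vector by many nearby projections is familiar from quantum mechanics \citep{AV}. Building a maximum of affine functions in one spare coordinate is a device of \citet{HS}.

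\subsection{Notations and conventions}\label{sec:notation}

The symbol $\lVert\,\cdot\,\rVert$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Lipschitz constants, written $\Lip(f)$, refer to the Euclidean norm. We set $s_+ \coloneqq \max(s,0)$, the ReLU. A \emph{neural network} of depth $k$ is a map
\begin{equation}\label{eq:net}
\nu(x) = A_k \sigma_{k-1} A_{k-1} \cdots \sigma_1 A_1 x + b_k, \qquad \sigma_i(z) \coloneqq \sigma(z + b_i),
\end{equation}
where $A_i \in \R^{n_i \times n_{i-1}}$, $b_i \in \R^{n_i}$, $n_0 = n$, $n_k = m$, and $\sigma$ acts on each coordinate. Its \emph{width} is $\max(n_1,\dots,n_{k-1})$. We call $\nu$ \emph{orthogonal} if $A_2,\dots,A_{k-1}$ are square orthogonal matrices, $A_1$ has orthonormal columns, and $A_k$ has orthonormal rows.

An activation is \emph{admissible} if it is $1$-Lipschitz, is not affine, and has constant slope $1$ or $-1$ on some half-line. Examples are ReLU, leaky ReLU, ELU, soft thresholding, and the absolute value.

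The \emph{ridge map} with unit \emph{direction} $u \in \R^N$ and $1$-Lipschitz \emph{profile} $\psi : \R \to \R$ is
\[
z \longmapsto z + \bigl(\psi(u^\tp z) - u^\tp z\bigr) u .
\]
It applies $\psi$ to the coordinate along $u$ and keeps the component orthogonal to $u$, so it is $1$-Lipschitz. By a \emph{projection} we always mean the nearest point map onto a closed half-space $\{z : u^\tp z \ge b\}$. This is the ridge map with profile $s \mapsto b + (s-b)_+$.

\section{Universal approximation by orthogonal neural networks}\label{sec:main}

We first work with projections, then turn them into networks, and finally show that the width is optimal.

\subsection{Products of projections}\label{sec:proj}

A small example shows how Theorem~\ref{thm:alg} is evaded. Take the segment $[-1,1] \times \{0\} \subseteq \R^2$ and project it successively onto the half-planes $\{z : z_2 \cos\theta \ge z_1 \sin\theta\}$ for $\theta = \pi/k, 2\pi/k, \dots, \pi$, where $k \ge 3$. The left half of the segment never moves. The right half is swung onto the left half and is shortened by the factor $\cos^k(\pi/k)$, which tends to $1$. In the limit we obtain $(x,0) \mapsto (-\lvert x \rvert, 0)$.

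For general functions we need two operations. The first moves each vertex of a polytope inward without disturbing the others.

\begin{lemma}[Sweeping]\label{lem:sweep}
Let $P_1,\dots,P_r \in \R^N$ and $\tau > 0$. Let $g_1,\dots,g_r \in \R^N$ satisfy $0 < \lVert g_i \rVert^2 \le \Gamma$ and
\[
g_i^\tp (P_j - P_i) \ge 2\tau\Gamma \quad \text{for all } i \ne j.
\]
Then some product of $r$ projections sends $P_i$ to $P_i + \tau g_i$ for every $i$.
\end{lemma}
\begin{proof}
Project successively onto $H_i \coloneqq \{z : g_i^\tp(z - P_i) \ge \tau \lVert g_i \rVert^2\}$ for $i = 1,\dots,r$. The $i$th projection sends $P_i$ to $P_i + \tau g_i$. For $j \ne i$ it fixes both $P_j$ and $P_j + \tau g_j$, which lie in $H_i$ because $g_i^\tp g_j \ge -\Gamma$.
\end{proof}

The second bends a flat set into a shallow convex bowl.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\ell_1,\dots,\ell_r$ be affine functions on $\R^{N-1}$ with $\lVert \nabla \ell_j \rVert \le G$, and let $\eta > 0$ satisfy $\eta^2 G^2 \le 1/2$. Let $\Pi$ be the product of the projections onto the epigraphs of $\eta\ell_1,\dots,\eta\ell_r$. If $w \in \R^{N-1}$ and $\lvert \ell_j(w) \rvert \le M$ for all $j$, then $\Pi(w,-\eta M) = (w', \eta h)$ with
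\[
\lVert w' - w \rVert \le 4\eta^2 G M, \qquad \bigl\lvert h - \max\nolimits_j \ell_j(w) \bigr\rvert \le 4 \eta^2 G^2 M .
\]
\end{lemma}
\begin{proof}
Call the last coordinate the height. The $j$th projection adds a nonnegative multiple of $(-\eta\nabla\ell_j, 1)$ to the point. So the height never decreases, and if $\rho \coloneqq \eta h + \eta M$ is its total increase, the other coordinates stay within distance $\eta G \rho$ of $w$. The value of $\eta\ell_j$ at the moving point therefore stays within $\eta^2 G^2 \rho$ of $\eta \ell_j(w)$.

After the $j$th projection the height is at least this value, with equality if that projection moved the point. The final height is either $-\eta M$ or the height produced by the last projection that moved the point. Hence
\[
\bigl\lvert \eta h - \eta \max\nolimits_j \ell_j(w) \bigr\rvert \le \eta^2 G^2 \rho .
\]
In particular $\rho \le 2\eta M + \rho/2$, so $\rho \le 4\eta M$, and both bounds follow.
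\end{proof}

We now follow the path \eqref{eq:path} on a finite set. Points of $\R^{m+n+1}$ are written in three blocks, of sizes $n$, $m$, and $1$.

\begin{theorem}[Contractions of finite sets]\label{thm:finite}
Let $0 < \kappa \le 1$. Let $x_1,\dots,x_r \in \R^n$ and $y_1,\dots,y_r \in \R^m$ have norm at most one and satisfy
\[
K_{ij} \coloneqq \lVert x_i - x_j \rVert^2 - \lVert y_i - y_j \rVert^2 \ge \kappa \quad \text{for all } i \ne j .
\]
Then there is a product $\Pi$ of translations and at most $C r \kappa^{-5}$ projections of $\R^{m+n+1}$ such that
\[
\lVert \Pi(x_i,0,0) - (0,y_i,0) \rVert \le \kappa \quad \text{for all } i.
\]
Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Set $\delta \coloneqq \sqrt{\kappa}/150$ and $q_i \coloneqq \lVert x_i \rVert^2 - \lVert y_i \rVert^2$. For all $i$ and $j$, including $i = j$,
\begin{align}
K_{ij} &= q_i + q_j - 2x_i^\tp x_j + 2 y_i^\tp y_j \label{eq:K1}\\
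&= q_j - q_i - 2x_i^\tp(x_j - x_i) + 2y_i^\tp(y_j - y_i). \label{eq:K2}
\end{align}
Steps 1--3 write tiny copies of $y_i$ and $q_i$ into the second and third blocks while barely moving $x_i$. Step~4 lets the copy of $y_i$ grow at the expense of $x_i$.

\emph{Step 1.} Translate the points to height $-3\delta$ and apply Lemma~\ref{lem:lift} with
\[
\ell_j(w_1,w_2) \coloneqq 2x_j^\tp w_1 - \lVert x_j \rVert^2, \qquad G = 2, \quad M = 3, \quad \eta = \delta .
\]
These projections do not change the second block, and $\max_j \ell_j(x_i,0) = \lVert x_i \rVert^2$. So the $i$th point becomes $P_i = (x_i', 0, \delta h_i)$ with $\lVert x_i' - x_i \rVert \le 24\delta^2$ and $\lvert h_i - \lVert x_i \rVert^2 \rvert \le 48\delta^2$.

\emph{Step 2.} Let $g_i \coloneqq (-2\delta x_i, y_i, 1)$, so that $\lVert g_i \rVert^2 \le 3$. For $i \ne j$ we have $\lVert x_i - x_j \rVert^2 \ge \kappa$, and thus
\[
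g_i^\tp(P_j - P_i) = \delta\bigl(h_j - h_i - 2x_i^\tp(x_j' - x_i')\bigr) \ge \delta\bigl(\lVert x_j - x_i \rVert^2 - 192\delta^2\bigr) \ge 6\delta^3 .
\]
Apply Lemma~\ref{lem:sweep} with $\Gamma = 3$ and $\tau = \delta^3$. The first two blocks of the $i$th point become $(x_i'', \delta^3 y_i)$ with $\lVert x_i'' - x_i \rVert \le 25\delta^2$. All heights are less than $1$, so one vertical projection makes them all equal to $1$.

\emph{Step 3.} Translate the points to height $-6\delta^4$ and apply Lemma~\ref{lem:lift} with
\[
\ell_j(w_1,w_2) \coloneqq 2x_j^\tp w_1 - 2\delta^{-3} y_j^\tp w_2 - q_j, \qquad G = 3\delta^{-3}, \quad M = 6, \quad \eta = \delta^4 .
\]
By \eqref{eq:K1}, the number $\ell_j(x_i'', \delta^3 y_i)$ is within $50\delta^2$ of $q_i - K_{ij}$. Since $K_{ij} \ge 0 = K_{ii}$, its maximum over $j$ is within $50\delta^2$ of $q_i$. The two error bounds of the lemma are $72\delta^5$ and $216\delta^2$. So the $i$th point becomes $(\tilde x_i, \delta^3 \tilde y_i, \delta^4 \tilde q_i)$, where
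\[
\lVert \tilde x_i - x_i \rVert,\; \lVert \tilde y_i - y_i \rVert,\; \lvert \tilde q_i - q_i \rvert \;\le\; 266\delta^2 \le \kappa/80 .
\]
Putting tildes on all the variables in \eqref{eq:K2} changes its value by at most $20 \cdot \kappa/80$. Hence
\begin{equation}\label{eq:gap}
\tilde q_j - \tilde q_i - 2\tilde x_i^\tp(\tilde x_j - \tilde x_i) + 2 \tilde y_i^\tp(\tilde y_j - \tilde y_i) \ge \kappa/2 \quad \text{for all } i \ne j .
\end{equation}

\emph{Step 4.} Suppose that the points have the form
\begin{equation}\label{eq:form}
P_i = (\alpha \tilde x_i,\; \beta \tilde y_i,\; \delta^4 \tilde q_i)
\end{equation}
with $\alpha,\beta \ge \delta^3$. After Step~3 this holds with $\alpha = 1$ and $\beta = \delta^3$. Let
\[
g_i \coloneqq \bigl(-2\tilde x_i/\alpha,\; 2\tilde y_i/\beta,\; \delta^{-4}\bigr), \qquad \Gamma \coloneqq 2\delta^{-8}, \qquad \tau \coloneqq \delta^{10}.
\]
Then $\lVert g_i \rVert^2 \le 9\delta^{-6} + \delta^{-8} \le \Gamma$. Moreover $g_i^\tp(P_j - P_i)$ equals the left side of \eqref{eq:gap}, whatever $\alpha$ and $\beta$ are, and $\kappa/2 \ge 4\delta^2 = 2\tau\Gamma$. By Lemma~\ref{lem:sweep} we may move each $P_i$ to $P_i + \tau g_i$. All heights rise by the same amount, which a translation undoes. The points are then \emph{exactly} of the form \eqref{eq:form} again, with the same $\tilde x_i, \tilde y_i, \tilde q_i$ and with
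\begin{equation}\label{eq:rec}
\alpha' = \alpha - 2\tau/\alpha, \qquad \beta' = \beta + 2\tau/\beta .
\end{equation}
Since $\tau/\alpha^2$ and $\tau/\beta^2$ are at most $\delta^4$, we have $\alpha' > 0$ and
\[
\alpha'^2 \le \alpha^2 - 3\tau, \qquad 0 \le (\alpha'^2 + \beta'^2) - (\alpha^2 + \beta^2) \le 8\tau\delta^4 .
\]
Repeat until $\alpha < \delta^3$. This takes at most $1/(3\tau)$ sweeps, during which $\alpha^2 + \beta^2$ increases from $1 + \delta^6$ by at most $3\delta^4$. So at the end $1 \le \beta \le 1 + 2\delta^4$, and \eqref{eq:form} is within $\kappa$ of $(0,y_i,0)$. We have used at most $3r + 1 + r/(3\tau) \le r\delta^{-10} = 150^{10}\, r \kappa^{-5}$ projections.
\end{proof}

Products of projections are $1$-Lipschitz, so their values on a fine net control them everywhere.

\begin{corollary}[Contractions of compact sets]\label{cor:compact}
Let $\Omega \subseteq \R^n$ be compact with diameter $D > 0$, let $f : \Omega \to \R^m$ be $1$-Lipschitz, and let $0 < \varepsilon < 1$. There is a product $\Pi$ of translations and at most $C\, 3^n \varepsilon^{-n-15}$ projections of $\R^{m+n+1}$ such that
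\[
\sup_{x \in \Omega}\; \lVert \Pi(x,0,0) - (0,f(x),0) \rVert \le 4\varepsilon D .
\]
\end{corollary}
\begin{proof}
Conjugating a projection by a dilation gives a projection. After translating and dilating, we may thus assume that $D = 1$, $0 \in \Omega$, and $f(0) = 0$. Let $x_1,\dots,x_r$ be a maximal $\varepsilon$-separated subset of $\Omega$. Comparing volumes gives $r \le (3/\varepsilon)^n$. With $y_i \coloneqq (1-\varepsilon) f(x_i)$ we have $K_{ij} \ge \varepsilon \lVert x_i - x_j \rVert^2 \ge \varepsilon^3$ for $i \ne j$. Take $\Pi$ from Theorem~\ref{thm:finite} with $\kappa = \varepsilon^3$. Each $x \in \Omega$ is within $\varepsilon$ of some $x_i$, and the error at $x$ is at most
\[
\lVert x - x_i \rVert + \kappa + \lVert y_i - f(x_i) \rVert + \lVert f(x_i) - f(x) \rVert \le 4\varepsilon . \qedhere
\]
\end{proof}

\subsection{Fixed width, arbitrary depth}\label{sec:deep}

Replacing $\sigma(s)$ by $\pm\sigma(\pm s + a) + b$ only changes the biases of a network and the signs of its weight matrices. So we may assume that an admissible $\sigma$ is the identity on $[0,\infty)$ and on no larger interval. As $\sigma$ is $1$-Lipschitz, this gives
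\begin{equation}\label{eq:normal}
\sigma(s) = s \quad \text{for } s \ge 0, \qquad s < \sigma(s) \le -s \quad \text{for } s < 0 .
\end{equation}
We cannot rescale such an activation, but we can sharpen it by iteration.

\begin{lemma}[Approximation of ReLU]\label{lem:relu}
Let $\sigma$ be continuous and satisfy \eqref{eq:normal}. On any bounded interval, ReLU is a uniform limit of compositions of the functions $\psi_b(s) \coloneqq b + \sigma(s-b)$, $b \in \R$.
\end{lemma}
\begin{proof}
Fix $h > 0$. The function $\sigma$ maps $[-2h,2h]$ into itself, never decreases its argument, and increases it by at least a fixed positive amount on $[-2h,-h]$. So some iterate $\sigma^p$ maps $[-2h,2h]$ into $[-h,2h]$. Choose an integer $J \ge 1$ such that the given interval lies in $[-Jh,\infty)$, and apply $\psi_b^p$ for $b = -Jh, \dots, -h, 0$ in this order. By induction, after the stage with threshold $b$, the points that started in $[b,\infty)$ have not moved and all other points lie in $[b-h, b+2h]$. The final map is therefore within $2h$ of ReLU.
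\end{proof}

We also need an orthogonal counterpart of the Toeplitz decomposition of \citet{YL}.

\begin{lemma}[Orthogonal Toeplitz decomposition]\label{lem:toep}
For each $N \ge 3$ there is a number $c_N$ such that every real orthogonal $N \times N$ matrix is a product of at most $c_N$ real orthogonal Toeplitz matrices. The same holds for Hankel matrices.
\end{lemma}
\begin{proof}
Products of orthogonal Toeplitz matrices form a group $\mathcal{G}$, since the transpose of a Toeplitz matrix is Toeplitz. It contains the cyclic shift $Z$, with $Ze_i = e_{i+1}$ for indices modulo $N$. It also contains $Z \diag(1,\dots,1,-1)$, which differs from $Z$ only in a corner entry. Hence it contains all diagonal sign matrices. With $X \coloneqq Z - Z^\tp$, it contains the orthogonal circulant matrices $e^{tX}$, $t \in \R$.

Let $\mathfrak{g}$ be the span of the matrices $Y = gXg^\tp$ with $g \in \mathcal{G}$. It is invariant under conjugation by each $e^{tY} \in \mathcal{G}$, so it is closed under commutators. Averaging $s_i s_{i+1} \diag(s) X \diag(s)$ over $s \in \{\pm 1\}^N$ shows that $e_{i+1}e_i^\tp - e_i e_{i+1}^\tp \in \mathfrak{g}$. Thus $\mathfrak{g}$ consists of all skew-symmetric matrices. Choose a basis $Y_1,\dots,Y_p$ of $\mathfrak{g}$ among the conjugates of $X$. By the inverse function theorem, the products $e^{t_1Y_1} \cdots e^{t_pY_p}$ cover a neighborhood of the identity in $\operatorname{SO}(N)$, and they have boundedly many Toeplitz factors. A fixed power of this neighborhood covers the compact connected group $\operatorname{SO}(N)$, and one sign matrix gives the rest of $\operatorname{O}(N)$.

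Finally, if $J$ is the reversal matrix and $T$ is orthogonal and Toeplitz, then $T = (TJ)J$ is a product of two orthogonal Hankel matrices.
\end{proof}

\begin{theorem}[Universal approximation by orthogonal neural networks]\label{thm:main}
Let $\Omega \subseteq \R^n$ be compact and let $\sigma$ be admissible. A function $f : \Omega \to \R^m$ is a uniform limit of $\sigma$-activated orthogonal networks of width $m+n+1$ if and only if it is $1$-Lipschitz. This remains true if, besides being orthogonal, the weight matrices are required to be
\begin{enumerate}[\upshape (i)]
\item all Toeplitz, or
\item all Hankel.
\end{enumerate}
\end{theorem}
\begin{proof}
Orthogonal networks are $1$-Lipschitz, and so are their limits. Conversely, let $f$ be $1$-Lipschitz, assume \eqref{eq:normal}, and set $N \coloneqq m+n+1$. We may assume that $\Omega$ has more than one point. By Corollary~\ref{cor:compact}, $f$ is approximated by the second block of $\Pi(x,0,0)$. By Lemma~\ref{lem:relu}, each projection in $\Pi$ is approximated, uniformly on bounded sets, by a product of ridge maps with the same direction and with profiles of the form $\psi_b$. All these maps are $1$-Lipschitz, so the errors of the replacements simply add up and can be made as small as we wish.

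Consider one ridge map with direction $u$ and profile $\psi_b$. Choose an orthogonal $Q$ with $Qu = e_1$, and let $c \coloneqq (-b, M, \dots, M)$. On a given bounded set, and for $M$ large enough, the ridge map equals
\begin{equation}\label{eq:layer}
z \longmapsto Q^\tp\bigl(\sigma(Qz + c) - c\bigr),
\end{equation}
because $\sigma$ acts as the identity in the last $N-1$ coordinates. Composing the maps \eqref{eq:layer}, and merging the affine maps between consecutive activations, gives an orthogonal network of width $N$. The inclusion $x \mapsto (x,0,0)$ goes into $A_1$ and the selection of the second block goes into $A_k$.

For (i), write $A_1 = Q[I_n, 0]^\tp$ and $A_k = [I_m, 0]Q'$ with $Q, Q'$ orthogonal. The two rectangular factors are Toeplitz. Factor $Q$, $Q'$, and $A_2,\dots,A_{k-1}$ by Lemma~\ref{lem:toep}. Between adjacent factors insert an activation whose bias is so large that it acts as the identity, and subtract this bias in the next layer. The values of the network on $\Omega$ do not change. For (ii), use $J[I_n,0]^\tp$ and $[I_m,0]J$ as the rectangular factors.
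\end{proof}

The proof covers several other architectures. A Toeplitz layer is a convolution with one channel, so case (i) is a fixed-width theorem for networks of orthogonal convolutions. For $\sigma = \lvert\,\cdot\,\rvert$, the ridge maps in the proof are the folds $z \mapsto z + 2(b - u^\tp z)_+ u$. A fold is a residual layer of \citet{Meunier} with a single neuron. Up to isometries, it is also the operation of sorting two coordinates. The MaxMin activation of \citet{ALG} sorts coordinates in pairs, and large biases make it act as the identity on all pairs but one. Orthogonal MaxMin networks are therefore universal at width $m+n+1$, rounded up to an even number.

We now deduce the two decompositions in the title. In both corollaries $\sigma$ is admissible and $\Omega \subseteq \R^n$ is compact.

\begin{corollary}[QR decomposition]\label{cor:qr}
Let $R \in \R^{n \times n}$ be upper triangular. A function $f : \Omega \to \R^m$ is a uniform limit of maps $x \mapsto \nu(Rx)$, with $\nu$ an orthogonal network of width $m+n+1$, if and only if
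\begin{equation}\label{eq:dom}
\lVert f(x) - f(x') \rVert \le \lVert R(x - x') \rVert \quad \text{for all } x, x' \in \Omega .
\end{equation}
In particular, every continuous $f$ has an approximation \eqref{eq:qr} of this width to any given accuracy.
\end{corollary}
\begin{proof}
Condition \eqref{eq:dom} says that $Rx \mapsto f(x)$ is a well-defined $1$-Lipschitz map on $R\Omega$, so Theorem~\ref{thm:main} applies. A Lipschitz function satisfies \eqref{eq:dom} with $R = \Lip(f) I$, and Lipschitz functions are dense in $C(\Omega,\R^m)$.
\end{proof}

For $f(x) = Ax$ on a ball, \eqref{eq:dom} reads $A^\tp A \preceq R^\tp R$. The usual triangular factor of $A$ is thus the smallest choice.

\begin{corollary}[Singular value decomposition]\label{cor:svd}
Let $\Sigma \in \R^{m \times n}$ be diagonal with entries $s_1 \ge s_2 \ge \dots \ge 0$. Say that $f : \Omega \to \R^m$ \emph{admits} $\Sigma$ if it is a uniform limit of maps $U \circ \Sigma \circ V$, where $V : \R^n \to \R^n$ and $U : \R^m \to \R^m$ are orthogonal networks of widths $2n+1$ and $2m+1$.
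\begin{enumerate}[\upshape (i)]
\item Every Lipschitz $f$ admits some $\Sigma$, and the least possible $s_1$ is $\Lip(f)$.
\item A linear map $x \mapsto Ax$ on the unit ball admits $\Sigma$ if and only if each $s_i$ is at least the $i$th singular value $s_i(A)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $f$ admits $\Sigma$ whenever $f = u \circ \Sigma \circ v$ with $u$ and $v$ both $1$-Lipschitz.

In (i), the inequality $s_1 \ge \Lip(f)$ is clearly necessary. Let every $s_i$ equal $L \coloneqq \Lip(f)$, which we may assume positive. If $m \le n$, take $v = (f/L, 0)$ and $u$ the identity. If $m > n$, take $v$ the identity and $u(Lx,0) = f(x)$.

In (ii), sufficiency follows from the usual singular value decomposition, with $u$ and $v$ linear. Conversely, let $U \circ \Sigma \circ V$ be within $\varepsilon$ of $A$. By the Borsuk--Ulam theorem, the span of the first $i$ right singular vectors of $A$ contains a unit vector $x$ such that $V(x)$ and $V(-x)$ agree in their first $i-1$ coordinates. Then $2s_i(A) - 2\varepsilon \le \lVert \Sigma V(x) - \Sigma V(-x) \rVert \le 2s_i$.
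\end{proof}

In contrast with Theorem~\ref{thm:ljl}, it is not enough here for $\sigma$ to be nonpolynomial. Suppose that $\lvert \sigma(s) - \sigma(s') \rvert \le \theta \lvert s - s' \rvert + c$ with $\theta < 1$. An orthogonal network of width $N$ then satisfies $\lVert \nu(x) - \nu(x') \rVert \le \theta \lVert x - x' \rVert + c\sqrt{N}$, and cannot approximate $\lvert x_1 \rvert$ on a large ball. This excludes the hyperbolic tangent. It also shows that a $1$-Lipschitz piecewise linear activation with finitely many pieces gives universality at a fixed width exactly when it is admissible. Softplus fails for a different reason, and at every width.

\begin{proposition}[Activations that are too smooth]
Let $\sigma \in C^2(\R)$ satisfy $\lvert \sigma'' \rvert \le c(1 - \sigma'^2)$ for some $c > 0$, as softplus does with $c = 1$. If $\lVert A_i \rVert \le 1$ for all $i$, then the second derivative of the network \eqref{eq:net} along any unit vector has norm at most $c$. In particular, such networks do not approximate $\lvert x_1 \rvert$ near the origin.
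\end{proposition}
\begin{proof}
Follow a unit-speed line $\gamma$ through the network. The quantity $\lVert \gamma'' \rVert + c\lVert \gamma' \rVert^2$ starts at $c$, and the affine maps do not increase it. Neither does an activation, since $\lvert \sigma' \rvert \le 1$ and
\[
\lVert \sigma(\gamma)'' \rVert \le \lVert \gamma'' \rVert + \sum\nolimits_j \lvert \sigma''(\gamma_j) \rvert\, \gamma_j'^2 \le \lVert \gamma'' \rVert + c\lVert \gamma' \rVert^2 - c\lVert \sigma(\gamma)' \rVert^2 .
\]
The resulting bound $\lVert \nu(x+h) - 2\nu(x) + \nu(x-h) \rVert \le c\lVert h \rVert^2$ passes to limits.
\end{proof}

\subsection{Minimum width}\label{sec:width}

The last coordinate in \eqref{eq:path} is tiny and never changes, so one might expect to do without it. We now show that this is impossible, even for a much larger class of networks. We will build a contraction that can follow only one path, and then show that in dimension $m+n$ every ridge map advancing along this path shortens a distance that has to be preserved.

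Let $d \ge 2$. Let $v_0,\dots,v_d \in \R^d$ be the unit vertices of a regular simplex, so that $\sum_j v_j = 0$ and $v_i^\tp v_j = -1/d$ for $i \ne j$. Let $c \coloneqq -v_0/d$ be the average of $v_1,\dots,v_d$. For $0 < \theta < 1$, define subsets of $\R^d \times \R^d$ by
\begin{align*}
S_0 &\coloneqq \{(v_j,0) : 0 \le j \le d\} \cup \{(v_j,v_i),\, (2v_j,v_i) : i \ne j\},\\
S &\coloneqq S_0 \cup \{p_1,p_2\}, \qquad p_1 \coloneqq (c + \theta v_0, 0), \quad p_2 \coloneqq (c, \theta v_0).
\end{align*}
For each $(a,b) \in S$, the vector $b$ is a supergradient at $a$ of the concave function
\[
a \longmapsto \min\bigl(0,\; v_0^\tp a + 1/d,\; \dots,\; v_d^\tp a + 1/d\bigr),
\]
as it is a convex combination of gradients of pieces attaining the minimum. Writing $\Delta$ for the difference between two points of $S$, we therefore have $\Delta a^\tp \Delta b \le 0$. So
\begin{equation}\label{eq:f0}
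f_0(a - b) \coloneqq a + b, \qquad (a,b) \in S,
\end{equation}
is a well-defined $1$-Lipschitz map on a finite subset of $\R^d$. Call a pair of points of $S$ a \emph{bar} if $\Delta a^\tp \Delta b = 0$. For a bar, the distances before and after applying $f_0$ both equal the length of the bar in $\R^{2d}$. Within each of the following sets, every pair is a bar:
\begin{align*}
B &\coloneqq \{(v_j,0) : 0 \le j \le d\}, & F_i &\coloneqq \{(v_j,0),\, (v_j,v_i) : j \ne i\},\\
V_j &\coloneqq \{(v_j,0),\, (v_j,v_i) : i \ne j\}, & O_i &\coloneqq \{(v_j,v_i),\, (2v_j,v_i) : j \ne i\},\\
R_j &\coloneqq \{(v_j,v_i),\, (2v_j,v_i) : i \ne j\}.
\end{align*}
The same is true of $B \cup \{p_1\}$ and $F_0 \cup \{p_2\}$. The union of the $F_i$ is the simplex with flaps mentioned in Section~\ref{sec:prior}. The points $(2v_j,v_i)$ are added for the sake of Lemma~\ref{lem:cage}.

\begin{lemma}[Rigidity]\label{lem:rigid}
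Suppose that $\Phi : S \to \R^N$ preserves the length of every bar. Then $\Phi$ is the restriction of an affine map whose linear part $L \in \R^{N \times 2d}$ satisfies, for some $t \in [-1,1]$,
\[
L^\tp L = \begin{bmatrix} I & tI \\ tI & I \end{bmatrix}.
\]
\end{lemma}
\begin{proof}
On each of the sets just listed, $\Phi$ preserves all distances. It therefore preserves affine relations and inner products of differences within that set. From $B$ we get, after a translation, $\Phi(v_j,0) = Ev_j$ with $E^\tp E = I$.

From $F_i$ we get $\Phi(v_j,v_i) = Ev_j + w_i$, where $w_i$ is a unit vector independent of $j$ and orthogonal to $E(v_j - v_l)$ for $j,l \ne i$. These differences $v_j - v_l$ span $v_i^\perp$, so $E^\tp w_i = t_i v_i$ for some $t_i \in [-1,1]$. From $V_j$ with $j \notin \{i,l\}$ we get $w_i^\tp w_l = v_i^\tp v_l$. Hence $w_i = Wv_i$ with $W^\tp W = I$. It follows that $\sum_i t_i v_i = E^\tp W \sum_i v_i = 0$, so the $t_i$ have a common value $t$, and $E^\tp W = tI$.

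From $R_j$ we see that $z_j \coloneqq \Phi(2v_j,v_i) - \Phi(v_j,v_i)$ is a unit vector independent of $i$. From $O_i$ with $i \notin \{j,l\}$ we get $z_j - z_l = E(v_j - v_l)$. So $z_j = Ev_j + z$ for a fixed $z$, and averaging the equations $\lVert z_j \rVert^2 = 1$ over $j$ gives $z = 0$. Thus $\Phi(a,b) = Ea + Wb$ on $S_0$. The same formula holds at $p_1$ and $p_2$, which lie in the affine hulls of $B$ and $F_0$ respectively. Take $L = [E, W]$.
\end{proof}

\begin{lemma}[Crossing bars]\label{lem:cage}
If $\theta$ is small enough, then for every nonzero linear functional $\varphi$ on $\R^{2d}$ there is a bar $\{p,p'\}$ such that $\varphi(p_1)$ and $\varphi(p_2)$ both lie strictly between $\varphi(p)$ and $\varphi(p')$.
\end{lemma}
\begin{proof}
Let $h(a,b) \coloneqq \varphi(a,b) - \varphi(c,0) = \xi^\tp(a - c) + \zeta^\tp b$. We claim that $h$ has strictly opposite signs at the ends of some bar in $S_0$. Suppose not. Changing the sign of $h$ if necessary, we have $h \ge 0$ on $B$. Since $c$ is the average of $v_1,\dots,v_d$, this forces $h(v_j,0) = 0$ for $j \ge 1$. Hence $\xi = \lambda v_0$ with $\lambda \ge 0$.

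If $\lambda = 0$, then $\zeta \ne 0$, so $\zeta^\tp v_i > 0 > \zeta^\tp v_l$ for some $i$ and $l$. Then $h$ takes both signs on $V_j$ for $j \notin \{i,l\}$, a contradiction.

Now let $\lambda > 0$, so that $h(v_0,0) > 0$. For $j \ge 1$ we have
\[
h(v_j,v_i) = \zeta^\tp v_i, \qquad h(2v_j,v_i) = \zeta^\tp v_i - \lambda/d .
\]
For $i \ge 1$, the set $F_i$ contains $(v_0,0)$ and a point $(v_j,v_i)$ with $j \ge 1$. So $\zeta^\tp v_i \ge 0$ for $i \ge 1$, and therefore $\zeta^\tp v_0 \le 0$ and $h(2v_1,v_0) < 0$. As $R_1$ contains both $(2v_1,v_0)$ and $(v_1,v_2)$, we must have $\zeta^\tp v_2 = 0$. But then $h(2v_1,v_2) < 0 < h(v_0,v_2)$, and both points lie in $O_2$. This proves the claim.

By the claim, the maximum of $\min(-h(p), h(p'))$ over the ordered bars $(p,p')$ in $S_0$ is positive. It is continuous in $\varphi$, so it has a positive minimum over the functionals of norm one. For these we have $\lvert h(p_1) \rvert, \lvert h(p_2) \rvert \le \theta$. Any $\theta$ below that minimum will do.
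\end{proof}

\begin{theorem}[Minimum width]\label{thm:lower}
Let $d \coloneqq \min(m,n) \ge 2$. There are a $1$-Lipschitz $f : \R^n \to \R^m$, a finite set $\Omega \subseteq \R^n$, and $\varepsilon_0 > 0$ such that
\[
\sup_{x \in \Omega}\; \lVert f(x) - \nu(x) \rVert \ge \varepsilon_0
\]
for every network $\nu$ of width at most $2d$ and any depth $k$ with $\lVert A_1 \rVert \cdots \lVert A_k \rVert \le 1$. This holds even if every neuron has its own $1$-Lipschitz activation. In particular, for $m = n \ge 2$, the least width for which Theorem~\ref{thm:main} holds is $2n+1$.
\end{theorem}
\begin{proof}
Restricting the inputs to $\R^d$ and discarding all but $d$ outputs, we may assume that $m = n = d$. Fix $\theta$ as in Lemma~\ref{lem:cage}. Let $\Omega$ be the domain of the map $f_0$ in \eqref{eq:f0}. Let $f$ be a $1$-Lipschitz extension of $f_0$ to $\R^d$, which exists by the theorem of \citet{Kirszbraun}.

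We first put the networks in a convenient form. Constant networks do not approximate $f$, so assume that $\lambda_i \coloneqq \lVert A_1 \rVert \cdots \lVert A_i \rVert > 0$ for all $i$. Divide the $i$th hidden layer by $\lambda_i$, replacing each of its activations $\psi$ by $s \mapsto \psi(\lambda_i s)/\lambda_i$. The activations stay $1$-Lipschitz, and every weight matrix now has norm at most one. Pad all layers with zeros to size $2d$. By the singular value decomposition of the weight matrices, the network becomes a product of isometries and ridge maps of $\R^{2d}$.

Applying these maps one at a time gives a chain of configurations $\Phi : S \to \R^{2d}$, which starts at $(a,b) \mapsto (a-b,0)$ and ends at $(a,b) \mapsto (\nu(a-b),0)$. The \emph{loss} of a pair of points in one step is the decrease of its squared distance. Losses are nonnegative, and they vanish for isometries. For a ridge map with direction $u$ and profile $\psi$, a pair whose coordinates along $u$ are $s \le s'$ has loss
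\begin{equation}\label{eq:loss}
(s'-s)^2 - \bigl(\psi(s') - \psi(s)\bigr)^2 = \int_s^{s'} (1 - \psi') \cdot \int_s^{s'} (1 + \psi').
\end{equation}
Both integrands are nonnegative, so the loss can only grow when the interval $[s,s']$ is enlarged.

Suppose that a sequence of such networks converges to $f$ on $\Omega$. Then the total loss of every bar, summed along the chain, tends to zero. Meanwhile $\Lambda(\Phi) \coloneqq \lVert \Phi(p_1) - \Phi(p_2) \rVert^2$ decreases along the chain from $4\theta^2$ to a value that tends to zero. Call a ridge step $\Phi \to \Phi'$ \emph{central} if $\Lambda(\Phi) \ge \theta^2$ and $\Lambda(\Phi') \le 3\theta^2$. Far enough in the sequence, the losses of $\{p_1,p_2\}$ in the central steps add up to at least $2\theta^2$, while the losses of all bars in all steps add up to less. So each of these networks has a central step in which
\begin{equation}\label{eq:bad}
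\text{the loss of } \{p_1,p_2\} \text{ exceeds the loss of every bar.}
\end{equation}

Choose one such step $\Phi \to \Phi'$, with direction $u$, from each network. Translate $\Phi$ and $\Phi'$ so that both vanish at $p_1$. They are then bounded, and we may pass to a subsequence along which $\Phi$, $\Phi'$, and $u$ converge. The two limit configurations preserve the lengths of all bars. Let $L, L'$ and $t, t'$ be their linear parts and parameters from Lemma~\ref{lem:rigid}, and let $u_*$ be the limit direction. A configuration with parameter $t$ has $\Lambda = 2\theta^2(1-t)$, so $t \le 1/2$ and $t' \ge -1/2$.

A ridge map keeps the component orthogonal to its direction, and $S$ affinely spans $\R^{2d}$. Hence $(I - u_*u_*^\tp)L = (I - u_*u_*^\tp)L'$, and so
\[
(t - t') \begin{bmatrix} 0 & I \\ I & 0 \end{bmatrix} = L^\tp L - L'^\tp L' = L^\tp u_* u_*^\tp L - L'^\tp u_* u_*^\tp L' .
\]
The right side has rank at most $2 < 2d$. Therefore $t = t' \in [-1/2,1/2]$, and $L^\tp L$ is invertible. Here the bound on the width enters: $L$ is a \emph{square} matrix, so it is invertible, and the functional $\varphi \coloneqq u_*^\tp L$ is nonzero.

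Take the bar $\{p,p'\}$ given by Lemma~\ref{lem:cage} for $\varphi$. The inequalities in that lemma are strict. So, far enough in the subsequence, $u^\tp\Phi(p_1)$ and $u^\tp\Phi(p_2)$ lie between $u^\tp\Phi(p)$ and $u^\tp\Phi(p')$. By \eqref{eq:loss}, the loss of $\{p_1,p_2\}$ is then at most that of $\{p,p'\}$. This contradicts \eqref{eq:bad}.
\end{proof}

The proof applies to any product of isometries and ridge maps of $\R^{2d}$. Sorting a group of coordinates is a product of folds, so the lower bound holds for sorting activations as well.

\section{Cost analysis}\label{sec:cost}

The proof of Theorem~\ref{thm:finite} is an algorithm. Let $N = m+n+1$. Given $r$ samples, Steps 1--3 take $O(r^2 N)$ arithmetic operations. Every later half-space is read off from the scalar recurrence \eqref{eq:rec} in $O(N)$ operations. No loss function is minimized. For ReLU, each projection is one layer \eqref{eq:layer}, which is determined by $O(N)$ numbers and can be evaluated in $O(N)$ operations. It remains to compare the number of layers with the least possible.

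\begin{proposition}[Depth]\label{prop:depth}
Fix $m$ and $n$. Let $k(\varepsilon)$ be the least $k$ such that every $1$-Lipschitz map from the unit ball of $\R^n$ to $\R^m$ is within $\varepsilon$ of an orthogonal ReLU network of width $m+n+1$ and depth at most $k$. There are constants $c_1, c_2 > 0$ such that, for all small $\varepsilon$,
\[
c_1 \frac{\varepsilon^{-n}}{\log(1/\varepsilon)} \le k(\varepsilon) \le c_2\, \varepsilon^{-n-15}.
\]
The same bounds hold for orthogonal Toeplitz and orthogonal Hankel networks.
\end{proposition}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:compact}, formula \eqref{eq:layer}, and Lemma~\ref{lem:toep}.

The lower bound is the standard entropy argument. Constants below depend on $m$ and $n$. Choose $p \ge c\varepsilon^{-n}$ disjoint balls of radius $5\varepsilon$ in the unit ball that avoid the origin, with centers $x_j$. The $2^p$ functions $\sum_j \pm(5\varepsilon - \lVert x - x_j \rVert)_+ e_1$ are $1$-Lipschitz, vanish at the origin, and are $10\varepsilon$ apart. If each is within $\varepsilon$ of a network $\nu$ of depth at most $k$, then the corresponding maps $\nu - \nu(0)$ are at least $6\varepsilon$ apart.

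Each $\nu - \nu(0)$ is a product of maps $z \mapsto (Az + b)_+ - b_+$ and a final linear map, all of them $1$-Lipschitz and vanishing at the origin. All intermediate vectors therefore lie in the unit ball, and we may truncate the entries of each $b$ to $[-1,1]$ without effect. Two such products of the same depth, whose parameters differ by at most $\gamma$, differ by at most $Ck\gamma$. Hence $2^p \le (Ck/\varepsilon)^{Ck}$, which gives the lower bound.
\end{proof}

The exponent in our depth bound is thus optimal up to an additive constant that does not depend on the dimensions. We have not tried to optimize this constant or the large absolute constant in Theorem~\ref{thm:finite}, and we make no claim that the construction competes with training in practice.

\section{Conclusion}

With one neuron beyond the input and output dimensions, orthogonal weight matrices restrict the limits of a neural network in only one way: they must be $1$-Lipschitz. This extends the QR and singular value decompositions to nonlinear functions, at the width already known for the LU and Toeplitz decompositions. Several questions remain. Is $m+n+1$ also the minimum width when $m \ne n$? For ReLU and $m = 1$, the lower bound of \citet{HS} leaves only $n+1$ and $n+2$. What is the true exponent in Proposition~\ref{prop:depth}? Can the orthogonal matrices and the single triangular factor be found by gradient descent at a comparable depth?

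\begin{thebibliography}{99}

\bibitem[Aharonov and Vardi(1980)]{AV}
Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D}, 21, 1980.

\bibitem[Alexander(1985)]{Alexander}
R.~Alexander. Lipschitzian mappings and total mean curvature of polyhedral surfaces I. \emph{Trans. Amer. Math. Soc.}, 288, 1985.

\bibitem[Anil et~al.(2019)]{ALG}
C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Belk and Connelly(2007)]{Belk}
M.~Belk and R.~Connelly. Making contractions continuous: a problem related to the Kneser--Poulsen conjecture. Preprint, 2007.

\bibitem[Bezdek and Connelly(2002)]{BC}
K.~Bezdek and R.~Connelly. Pushing disks apart: the Kneser--Poulsen conjecture in the plane. \emph{J. Reine Angew. Math.}, 553, 2002.

\bibitem[Brehm(1981)]{Brehm}
U.~Brehm. Extensions of distance reducing mappings to piecewise congruent mappings on $\R^m$. \emph{J. Geom.}, 16, 1981.

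\bibitem[Cheng et~al.(2011)]{CTZ}
H.~Cheng, S.~P. Tan, and Y.~Zheng. On continuous expansions of configurations of points in Euclidean space. Preprint, 2011.

\bibitem[Cisse et~al.(2017)]{Cisse}
M.~Cisse, P.~Bojanowski, E.~Grave, Y.~Dauphin, and N.~Usunier. Parseval networks: improving robustness to adversarial examples. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Fitzpatrick(1988)]{Fitz}
S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20, 1988.

\bibitem[Hanin and Sellke(2017)]{HS}
B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem[Huster et~al.(2018)]{Huster}
T.~Huster, C.-Y.~J. Chiang, and R.~Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. In \emph{ECML PKDD Workshops}, 2018.

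\bibitem[Kidger and Lyons(2020)]{KL}
P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Kirszbraun(1934)]{Kirszbraun}
M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.

\bibitem[Liu et~al.(2022)]{LJL}
Y.~Liu, S.~Jiao, and L.-H. Lim. LU decomposition and Toeplitz decomposition of a neural network. arXiv:2211.13935, 2022.

\bibitem[Meunier et~al.(2022)]{Meunier}
L.~Meunier, B.~Delattre, A.~Araujo, and A.~Allauzen. A dynamical system perspective for Lipschitz neural networks. In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Miyato et~al.(2018)]{Miyato}
T.~Miyato, T.~Kataoka, M.~Koyama, and Y.~Yoshida. Spectral normalization for generative adversarial networks. In \emph{International Conference on Learning Representations}, 2018.

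\bibitem[Moreau(1977)]{Moreau}
J.~J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations}, 26, 1977.

\bibitem[Murari et~al.(2025)]{MFS}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb. Approximation theory for 1-Lipschitz ResNets. In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem[Neumayer et~al.(2023)]{NGBU}
S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser. Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM J. Math. Data Sci.}, 5, 2023.

\bibitem[Park et~al.(2021)]{Park}
S.~Park, C.~Yun, J.~Lee, and J.~Shin. Minimum width for universal approximation. In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Reich and Simons(2005)]{RS}
S.~Reich and S.~Simons. Fenchel duality, Fitzpatrick functions and the Kirszbraun--Valentine extension theorem. \emph{Proc. Amer. Math. Soc.}, 133, 2005.

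\bibitem[Rochau et~al.(2024)]{RCG}
D.~Rochau, R.~Chan, and H.~Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.

\bibitem[Ye and Lim(2016)]{YL}
K.~Ye and L.-H. Lim. Every matrix is a product of Toeplitz matrices. \emph{Found. Comput. Math.}, 16, 2016.

\end{thebibliography}
\end{document}
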